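\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ind}{ind}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Curvature Guarantee\\ for Mollified Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polygonal route through a list of waypoints has corners, which a vehicle with a minimum turning radius cannot follow. González-Calvin, Jiménez Castellanos and García de Marina remove the corners by convolution with a nonnegative mollifier, and they compute and bound the curvature of the result for two segments. We give a shorter proof of their formula and bound: the path is an affine map plus one ramp, so its mollified velocity moves along a straight segment. As in their work, the bound requires the origin to lie outside the convex hull of the edge vectors. Under the same condition, the argument gives their bound for any number of segments, which they state without proof, with half their constant. We also give brief proofs of their theorems on convergence, enclosure and length. Their remaining theorem, that mollification preserves quasiconvexity, is false as stated. We give a counterexample and a short proof of the correct statement, a form of Ibragimov's theorem: a nonnegative mollifier preserves the quasiconvexity of all locally integrable functions on the line exactly when it is log-concave.
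\end{abstract}

\section{Introduction}

A motion planner usually returns a finite list of waypoints \cite{lavalle}, whereas a path following controller needs a smooth curve whose curvature the vehicle can achieve. Convolution with a smooth bump is an inexpensive way to pass from one to the other. Epstein and O'Neil \cite{EO} used it to round polygons in scattering problems, by writing each corner as the graph of a scalar function. González-Calvin, Jiménez Castellanos and García de Marina \cite{GJG} apply it to parametric paths and obtain explicit guarantees. Their sequel \cite{GJG2} studies a different operator, which preserves the vertices, and refers to \cite{GJG} for the curvature of ordinary mollification.

No theorem in \cite{GJG} is designated as the main one. We take its main result to be the curvature guarantee announced in its title, namely the exact formula \cite[(7)]{GJG} and the bound \cite[(8)]{GJG}. The derivation given there, the only earlier one known to us, has four steps. It differentiates the path almost everywhere and moves that derivative through the convolution, a step left to the reader. It then differentiates two integrals over half-lines, expands a wedge product, and minimizes the speed by the KKT conditions with a case analysis.

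In this paper we prove the same formula and bound, in any dimension and for every $\ep>0$, from the observation that a corner is an affine map plus one ramp (Theorem~\ref{thm:main}). We keep from \cite{GJG} the wedge formula for curvature and the idea of bounding the speed over convex combinations of the edge vectors. The derivative of the nonsmooth path, the interchange and the optimization step are no longer needed. Writing a broken line as a sum of ramps is standard in spline theory \cite{deboor}, and the reduction of a corner to one scalar profile appears in \cite{EO}. With several ramps we obtain the bound for an arbitrary polygon that is stated without proof in \cite[Sec.~V-B]{GJG}. Under the same convex hull condition, its constant improves from $2$ to $1$ (Theorem~\ref{thm:general}).

For completeness we also treat Theorems 2, 5, 6 and 8 of \cite{GJG}, which are all the numbered theorems that it does not quote from elsewhere. Three of them follow from classical averaging arguments, for which we claim no novelty. The one on enclosure goes back at least to Rubin and Wesler \cite{RW}. The fourth, \cite[Thm.~5]{GJG}, concerns quasiconvexity and is repeated in \cite[Thm.~2]{GJG2}. \emph{It cannot be proved at its stated strength, because it is false.} We prove it for log-concave mollifiers and show that this hypothesis is necessary. For probability densities, the failure was found by Chung \cite{chung} and the characterization by Ibragimov \cite{ibragimov}. Our proof uses the order-two case of the variation diminishing argument of total positivity \cite{karlin}, applied to finite differences as in the discrete theory of Keilson and Gerber \cite{KG}.

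Sections~\ref{sec:not} and~\ref{sec:problem} fix the notation and the setting. Section~\ref{sec:prop} deals with quasiconvexity, enclosure and length. Section~\ref{sec:curv} proves the main result and can be read directly after the definitions. Section~\ref{sec:val} checks that the bound is attained, and Section~\ref{sec:con} concludes.

\section{Notation}\label{sec:not}

Integrals are Lebesgue integrals, over $\R$ unless limits are shown. We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. The indicator and the convex hull of a set $A$ are $\ind_A$ and $\co A$, and $[u,v]=\co\{u,v\}$. Norms are Euclidean unless stated otherwise. For $x,y\in\R^n$ with $n\ge2$, the product $x\wedge y$ is the vector with entries $x_iy_j-x_jy_i$, $i<j$. It is bilinear and antisymmetric. At a point where $F'\neq0$, a smooth path $F$ has curvature
\begin{equation}\label{eq:kappa}
\kappa=\frac{\|F'\wedge F''\|}{\|F'\|^3}.
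\end{equation}

\section{Path generation by mollification}\label{sec:problem}

\subsection{The guarantee to be proved}

\begin{problem}[Curvature guarantee]\label{prob}
Given a polygonal path and a smoothing width $\ep>0$, bound the curvature of the mollified path by an explicit expression in $\ep$, the mollifier and the waypoints. \hfill$\square$
\end{problem}

\subsection{Mollifiers}

The following assumption is in force throughout.

\begin{assumption}\label{ass}
The mollifier $\varphi\in C^\infty(\R,\R)$ is nonnegative, vanishes outside $[-1,1]$ and has integral $1$.
\end{assumption}

Any other compact support is reduced to this case by rescaling $\ep$. We do not assume that $\varphi$ is even. For $\ep>0$ put
\[
\varphi_\ep(s)=\frac1\ep\,\varphi\Big(\frac s\ep\Big),\qquad
\Phi_\ep(t)=\int_{-\infty}^t\varphi_\ep(s)\dd s .
\]
Thus $0\le\varphi_\ep\le\|\varphi\|_\infty/\ep$, and $\Phi_\ep$ is nondecreasing with values in $[0,1]$.

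\begin{definition}[Mollified path]
For a locally integrable $f:\R\to\R^n$, let
\[
F_\ep(t)=(f*\varphi_\ep)(t)=\int f(t-s)\varphi_\ep(s)\dd s. \quad\square
\]
\end{definition}

Differentiation under the integral sign shows that $F_\ep$ is smooth, with $F_\ep^{(k)}=f*\varphi_\ep^{(k)}$ \cite[App.~C]{evans}.

\begin{example}\label{ex:bump}
The standard mollifier is $c_1\exp(-1/(1-x^2))$ on $(-1,1)$ and $0$ elsewhere, where $c_1$ normalizes the integral. It is even and is largest at $0$. \hfill$\square$
\end{example}

\begin{theorem}[Convergence; {\cite[Thm.~2]{GJG}}]\label{thm:conv}
If $f$ is continuous, then $F_\ep\to f$ uniformly on compact sets as $\ep\to0$. If $f$ is uniformly continuous, the convergence is uniform on $\R$. If $f$ is $K$-Lipschitz, so is every $F_\ep$.
\end{theorem}

\begin{IEEEproof}
Since $\varphi_\ep$ is a probability density on $[-\ep,\ep]$,
\begin{align*}
\|F_\ep(x)-f(x)\|&\le\sup_{|s|\le\ep}\|f(x-s)-f(x)\|,\\
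\|F_\ep(x)-F_\ep(y)\|&\le\sup_{|s|\le\ep}\|f(x-s)-f(y-s)\|.
\end{align*}
The first line gives both convergence claims, because a continuous $f$ is uniformly continuous on the closed $1$-neighborhood of any compact set. The second line gives the Lipschitz claim.
\end{IEEEproof}

\section{Key properties of the generated path}\label{sec:prop}

\subsection{Quasiconvexity}

\begin{definition}
A function $f:\R\to\R$ is \emph{quasiconvex} if $f(z)\le\max\{f(x),f(y)\}$ whenever $x\le z\le y$. A function $\psi:\R\to[0,\infty)$ is \emph{log-concave} if
\[
\psi(\gamma x+(1-\gamma)y)\ge\psi(x)^\gamma\psi(y)^{1-\gamma}
\]
for all $x,y\in\R$ and $\gamma\in(0,1)$. \hfill$\square$
\end{definition}

According to \cite[Thm.~5]{GJG}, $F_\ep$ is quasiconvex whenever $f$ is quasiconvex and $\varphi$ is a nonnegative mollifier with support $[-1,1]$. In the next example this fails for every $\ep$.

\begin{example}\label{ex:counter}
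Let $f(x)=\sqrt{|x|}$, which is continuous and quasiconvex. Let $\varphi(x)=c\,x^2\exp(-1/(1-x^2))$ on $(-1,1)$ and $0$ elsewhere, with $c$ normalizing the integral. This is a nonnegative even mollifier with support $[-1,1]$. The function $F_\ep$ is even, so $F_\ep'(0)=0$. Two integrations by parts give
\[
F_\ep''(0)=2\int_0^\ep\!\sqrt s\,\varphi_\ep''(s)\dd s
=-\frac12\int_0^\ep\! s^{-3/2}\varphi_\ep(s)\dd s<0 .
\]
The boundary terms vanish because $\varphi_\ep(s)=O(s^2)$ at $0$ and $\varphi_\ep(\ep)=\varphi_\ep'(\ep)=0$. Hence $F_\ep$ has a strict local maximum at $0$ and is not quasiconvex. \hfill$\square$
\end{example}

\begin{remark}
The gap in \cite{GJG} is near the end of the proof, where $b<b'$ is used to conclude that $\max\{a,b\}<\max\{a,b'\}$. This fails when $a\ge b'$.
\end{remark}

The proof of the corrected statement does not differentiate or approximate $f$, locate its minimum, or divide by the kernel.

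\begin{theorem}[Quasiconvexity; cf.\ \cite{ibragimov}]\label{thm:qc}
Fix $\ep>0$. Then $F_\ep$ is quasiconvex for every locally integrable quasiconvex $f:\R\to\R$ if and only if $\varphi$ is log-concave.
\end{theorem}

\begin{IEEEproof}
Write $\psi=\varphi_\ep$, which is log-concave exactly when $\varphi$ is, and $F=F_\ep$. A smooth $F$ fails to be quasiconvex if and only if
\begin{equation}\label{eq:fail}
F'(x)>0>F'(y)\quad\text{for some }x<y .
\end{equation}
Indeed, a failure gives \eqref{eq:fail} by the mean value theorem, and under \eqref{eq:fail} the maximum of $F$ on $[x,y]$ exceeds $F(x)$ and $F(y)$.

Let $\psi$ be log-concave and $f$ quasiconvex, and suppose that \eqref{eq:fail} holds. Choose $h>0$ with $F(x+h)>F(x)$ and $F(y+h)<F(y)$. Put $g=f(\cdot+h)-f$, $U=g_+*\psi$ and $V=g_-*\psi$. Since $U-V=F(\cdot+h)-F$,
\begin{equation}\label{eq:UV}
U(x)>V(x)\ge0,\qquad V(y)>U(y)\ge0 .
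\end{equation}
If $g(s)>0>g(t)$, then $t<s$. Otherwise $s+h$ and $t$ would both lie in $[s,t+h]$, although
\[
\max\{f(s+h),f(t)\}>\max\{f(s),f(t+h)\}.
\]
For $t<s$, the numbers $x-t$ and $y-s$ lie between $x-s$ and $y-t$ and have the same sum as these two. They are therefore convex combinations of them with interchanged weights, and multiplying the two log-concavity inequalities gives
\[
\psi(x-s)\psi(y-t)\le\psi(y-s)\psi(x-t).
\]
Integrating against $g_+(s)g_-(t)\dd s\dd t$ yields $U(x)V(y)\le U(y)V(x)$, which contradicts \eqref{eq:UV}.

Conversely, suppose that $\psi$ is not log-concave. For a continuous function the case $\gamma=1/2$ implies all others, by passing through dyadic $\gamma$. So there are $z\in\R$ and $h>0$ with $\psi(z)<\alpha\beta$, where $\alpha=\sqrt{\psi(z-h)}$ and $\beta=\sqrt{\psi(z+h)}$. The function $f=\alpha\ind_{(-\infty,0)}+\beta\ind_{(h,\infty)}$ is quasiconvex, and $F'(x)=\beta\psi(x-h)-\alpha\psi(x)$. Hence
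\begin{align*}
F'(z)&=\alpha\,(\alpha\beta-\psi(z))>0,\\
F'(z+h)&=\beta\,(\psi(z)-\alpha\beta)<0,
\end{align*}
which is \eqref{eq:fail}.
\end{IEEEproof}

\begin{remark}
The mollifier of Example~\ref{ex:bump} is log-concave, since $\frac{2}{1-x^2}=\frac1{1-x}+\frac1{1+x}$ is convex on $(-1,1)$. It is the one used in the simulations and experiments of \cite{GJG}, so the correction does not affect them.
\end{remark}

\subsection{Enclosure and length}

We use the separation theorem in the following form \cite[Thm.~11.3]{rockafellar}. If a nonempty convex subset of a finite-dimensional real vector space does not contain $0$, then some nonzero linear functional is nonnegative on it.

\begin{theorem}[Enclosure; {\cite[Thm.~6]{GJG}}]\label{thm:hull}
Let $f:\R\to\R^n$ be measurable. Then $F_\ep(t)\in\co f(\R)$ whenever the integral defining $F_\ep(t)$ converges absolutely.
\end{theorem}

\begin{IEEEproof}
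Translate $f$ so that $F_\ep(t)=0$, and suppose that $0\notin C:=\co f(\R)$. Let $W$ be a linear subspace of least dimension that contains $f(t-s)$ for almost every $s$, with respect to the measure $\varphi_\ep(s)\dd s$. Some nonzero linear functional $\ell$ on $W$ is nonnegative on the nonempty convex set $C\cap W$. The function $\ell(f(t-s))$ is then nonnegative almost everywhere and has mean $\ell(F_\ep(t))=0$. So $f(t-s)\in\ker\ell$ almost everywhere, contrary to the minimality of $W$.
\end{IEEEproof}

Fix any norm on $\R^n$. The length $L(f)$ of $f:[a,b]\to\R^n$ is the supremum of $\sum_i\|f(x_i)-f(x_{i-1})\|$ over the partitions of $[a,b]$. Let $\pi(t)$ be the point of $[a,b]$ nearest to $t$, so that $\bar f=f\circ\pi$ extends $f$ by constants.

\begin{theorem}[Length; {\cite[Thm.~8]{GJG}}]\label{thm:length}
If $f:[a,b]\to\R^n$ is continuous and $F=(\bar f*\varphi_\ep)|_{[a,b]}$, then $L(F)\le L(f)$.
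\end{theorem}

\begin{IEEEproof}
Take a partition $(x_i)$ of $[a,b]$. For each $s$, the points $\pi(x_i-s)$ form a nondecreasing sequence in $[a,b]$, so
\[
\sum_i\|\bar f(x_i-s)-\bar f(x_{i-1}-s)\|\le L(f).
\]
Integrating against $\varphi_\ep(s)\dd s$ and using the triangle inequality gives $\sum_i\|F(x_i)-F(x_{i-1})\|\le L(f)$.
\end{IEEEproof}

\section{Curvature guarantees from waypoints}\label{sec:curv}

\begin{definition}[Polygonal path]\label{def:poly}
Let $P_0,\dots,P_p\in\R^n$, with $n,p\ge2$, and put $v_i=P_i-P_{i-1}$. Their polygonal path is
\begin{equation}\label{eq:ramps}
f(t)=P_0+t\,v_1+\sum_{k=1}^{p-1}(t-k)_+\,(v_{k+1}-v_k),\quad t\in\R .
\end{equation}
It satisfies $f(i)=P_i$ and is affine with slope $v_i$ on $I_i$, where $I_1=(-\infty,1)$, $I_p=(p-1,\infty)$ and $I_i=(i-1,i)$ otherwise. \hfill$\square$
\end{definition}

For $p=2$ this is the extended two-segment path of \cite[(6)]{GJG}. Below, $\kappa$ is the curvature of $F_\ep=f*\varphi_\ep$.

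\subsection{Three waypoints}

\begin{theorem}[Main result; {\cite[(7), (8)]{GJG}}]\label{thm:main}
Let $p=2$, $u=v_1$, $v=v_2$ and $\ep>0$. Wherever $F_\ep'(t)\ne0$,
\begin{equation}\label{eq:exact}
\kappa(t)=\frac{\varphi_\ep(t-1)\,\|u\wedge v\|}{\|u+\Phi_\ep(t-1)(v-u)\|^3}.
\end{equation}
If $d:=\dist(0,[u,v])>0$, then $F_\ep'$ never vanishes and
\begin{equation}\label{eq:bound}
\kappa(t)\le\frac{\|\varphi\|_\infty}{\ep}\,\frac{\|u\wedge v\|}{d^3}
\qquad\text{for all }t\in\R .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Mollification changes an affine map by at most a constant. It turns the ramp $t_+$ into $\int_{-\infty}^t(t-s)\varphi_\ep(s)\dd s$, whose derivative is $\Phi_\ep(t)$. By \eqref{eq:ramps},
\begin{align*}
F_\ep'(t)&=u+\Phi_\ep(t-1)(v-u)\in[u,v],\\
F_\ep''(t)&=\varphi_\ep(t-1)(v-u).
\end{align*}
Hence $F_\ep'\wedge F_\ep''=\varphi_\ep(t-1)\,u\wedge v$ and $\|F_\ep'\|\ge d$. Substituting in \eqref{eq:kappa} gives both claims.
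\end{IEEEproof}

\begin{remark}[Agreement with \cite{GJG}]
The weights $A_1,A_2$ in \cite[(7)]{GJG} are $1-\Phi_\ep(t-1)$ and $\Phi_\ep(t-1)$, and the constant $M$ in \cite[(8)]{GJG} is $d^{-3}$. Its closed form is the usual formula for the distance to a segment. For $u\ne v$, put
\[
\bar s=\frac{\langle v-u,v\rangle}{\|v-u\|^2},\qquad q=\bar s\,u+(1-\bar s)\,v .
\]
Then $q\perp v-u$, so $\|su+(1-s)v\|^2=\|q\|^2+(s-\bar s)^2\|v-u\|^2$. Thus $d=\|q\|$ if $\bar s\in[0,1]$, and $d=\min\{\|u\|,\|v\|\}$ otherwise. The condition $d>0$ excludes only a segment of length zero or an exact reversal, and in those cases $M$ is undefined.
\end{remark}

\subsection{Any number of waypoints}

\begin{theorem}\label{thm:general}
Let $p\ge2$, $\ep>0$ and $t\in\R$. Let $J\subset\{1,\dots,p\}$ contain every $i$ for which $I_i$ meets $(t-\ep,t+\ep)$. If
\[
d_J:=\dist\big(0,\co\{v_i: i\in J\}\big)>0,
\]
then $F_\ep'(t)\ne0$ and
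\begin{equation}\label{eq:general}
\kappa(t)\le\frac{\|\varphi\|_\infty}{\ep\,d_J^3}\sum_{i,j\in J,\ i<j}\|v_i\wedge v_j\| .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Put $b_0=1$, $b_p=0$ and $b_k(t)=\Phi_\ep(t-k)$ for $0<k<p$. Mollifying each ramp in \eqref{eq:ramps} as before gives $F_\ep'=\sum_i a_iv_i$, where
\[
a_i(t)=b_{i-1}(t)-b_i(t)=\int_{I_i}\varphi_\ep(t-s)\dd s .
\]
These weights are nonnegative and sum to $1$. Every $b_k'$ takes values in $[0,m]$, where $m=\|\varphi\|_\infty/\ep$, so $|a_i'|\le m$. For $i\notin J$ we have $a_i(t)=0$, and also $a_i'(t)=0$ because $t$ minimizes $a_i$. At the point $t$, therefore, $\|F_\ep'\|\ge d_J$ and
\[
F_\ep'\wedge F_\ep''=\sum_{i,j\in J,\ i<j}(a_ia_j'-a_ja_i')\,v_i\wedge v_j .
\]
Each coefficient is at most $(a_i+a_j)\,m\le m$ in absolute value. Now apply \eqref{eq:kappa}.
\end{IEEEproof}

The choice $J=\{1,\dots,p\}$ gives the bound announced in \cite[Sec.~V-B]{GJG} without its factor $2$. (We read the double sum there as running over the pairs of segments.) The choice of two consecutive indices gives the design rule of that section, and so completes the solution of Problem~\ref{prob}.

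\begin{corollary}
Let $\kappa_{\max}>0$, and suppose that $d_k:=\dist(0,[v_k,v_{k+1}])>0$ for $1\le k<p$. If $\ep>0$ and
\[
\max_{1\le k<p}\frac{\|\varphi\|_\infty\,\|v_k\wedge v_{k+1}\|}{\kappa_{\max}\,d_k^3}\le\ep\le\frac12 ,
\]
then $F_\ep'$ never vanishes and $\kappa\le\kappa_{\max}$ on $\R$.
\end{corollary}

\begin{IEEEproof}
The interval $(t-\ep,t+\ep)$ contains at most one integer, so Theorem~\ref{thm:general} applies with $J=\{k,k+1\}$ for some $k$.
\end{IEEEproof}

\section{Validation on an exact example}\label{sec:val}

Take the mollifier of Example~\ref{ex:bump} and two segments of equal length $l$ with turning angle $\theta\in(0,\pi)$. Then $\|u\wedge v\|=l^2\sin\theta$. The point of $[u,v]$ nearest to the origin is its midpoint, so $d=l\cos(\theta/2)$. Since $\Phi_\ep(0)=1/2$ and $\varphi_\ep(0)=\|\varphi\|_\infty/\ep$, formula \eqref{eq:exact} gives
\[
\kappa(1)=\frac{\|\varphi\|_\infty}{\ep}\,\frac{\sin\theta}{l\cos^3(\theta/2)} .
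\]
This equals the right side of \eqref{eq:bound}, in agreement with the tightness observed in \cite{GJG}. Hence neither \eqref{eq:bound} nor \eqref{eq:general} holds in general with a smaller constant factor.

\section{Conclusions}\label{sec:con}

The curvature guarantee of \cite{GJG} follows from mollifying a single ramp. The same calculation bounds the curvature of any mollified polygon wherever the origin lies outside the convex hull of the edge vectors involved. The guarantees on convergence, enclosure and length need only a nonnegative mollifier. Preservation of quasiconvexity needs more: it holds for all locally integrable inputs precisely when the mollifier is log-concave, as the standard one is.

\end{document}
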